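# The Nuclear Discrepancy Learner Is Consistent and the Discrepancy Learner Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Discrepancy, the Maximum Mean Discrepancy (MMD) and the Nuclear Discrepancy are three norms of one operator, the difference between the kernel covariances of a pool and of its labeled part. Each defines an active learner that minimizes the norm one query at a time. We ask whether these learners drive their own bounds to zero. For the MMD this is known, but the other two norms are not smooth and fall outside the theory of greedy approximation. We show that they behave in opposite ways. With the Gaussian kernel the Nuclear Discrepancy learner is consistent for every distribution in every dimension, and on compact domains it is consistent for every universal kernel. On finitely supported distributions it attains the rate $1/n$. The Discrepancy learner is inconsistent with the Gaussian kernel: however large the pool, it can spend a constant fraction of it while placing only a bounded number of queries in a region that holds 99% of the data. We also show that the positive result fails for the linear kernel, and that universality alone implies no rate.

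## 1 Introduction

When labels are costly, one way to spend a labeling budget is to make the labeled set resemble the unlabeled pool. A generalization bound says how resemblance should be measured. Searching over all labeled sets is infeasible, so in practice the bound is minimized one query at a time.

Viering, Krijthe and Loog [15, 16] compare three such learners for kernel regularized least squares. Their objectives are the Discrepancy [10], the MMD and the Nuclear Discrepancy. These are the spectral, Hilbert–Schmidt and trace norms of the same operator. In their experiments the tightest bound, the Discrepancy, gives the worst learner, sometimes worse than random sampling, and the loosest bound gives the best. They attribute this to the scenarios that the bounds guard against. We study a more basic question: *does sequential minimization make these bounds small at all?*

For the MMD it does, since that learner is a form of kernel herding [1, 4, 11]. Donahue, Gurvits, Darken and Sontag [7] extend incremental greedy approximation to uniformly smooth Banach spaces and show that it can fail without smoothness. Convergence of the related dual greedy algorithm is known in the Schatten $p$-classes for $1<p<\infty$ [8]. The two learners introduced in [15] sit at the excluded endpoints $p=\infty$ and $p=1$.

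Other results do not reach these learners either. Guarantees for nonsmooth objectives modify the selection rule [12]. The perceptron cycling theorem [2] and its recent extension [9] give $1/n$ rates on finite sets, but for scores that are linear in the state. The Nuclear Discrepancy has also been studied under the name kernel trace distance, with convergence rates for independent samples [3]. We know of no earlier proof of convergence or nonconvergence for either endpoint learner.

Section 2 fixes notation. Section 3 shows that the Discrepancy learner is inconsistent, and that its model can be almost useless (contribution 1). Section 4 contains the main result, the consistency of the unmodified Nuclear Discrepancy learner (contribution 2). There we also obtain the rate $1/n$ on finite supports (contribution 3) and determine two limits of the main result (contribution 4). Sections 5 and 6 discuss and conclude. The proofs are in the supplement that follows the references.

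## 2 Setting and Notation

Let $\mathcal X\subseteq\mathbb R^d$ be closed, and let $K$ be a bounded continuous positive semidefinite kernel with RKHS $\mathcal H$. We call $K$ *universal* if $\mathcal H$ is a dense subspace of $C_0(\mathcal X)$, the continuous functions vanishing at infinity. Gaussian, Laplace and Matérn kernels are universal [13]. For a finite signed measure $\mu$ put
$$\phi_x=K(x,\cdot),\qquad \Pi_x=\phi_x\otimes\phi_x,\qquad \Sigma_\mu=\int\Pi_x\,d\mu(x).$$

A pool $\hat P$ consists of $N$ points, with repetitions allowed. After $n$ queries it is split into a labeled part $\hat Q_n$ and an unlabeled part $\hat U_n$. We identify each sample with its empirical distribution and write
$$M_n=\Sigma_{\hat P}-\Sigma_{\hat Q_n},\qquad \nu_n=n(\hat P-\hat Q_n),\qquad S_n=\Sigma_{\nu_n}=nM_n,$$
with $\nu_0=0$. Counting points gives
$$\hat U_n=\hat P+\frac{\nu_n}{N-n}.\tag{1}$$

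Let $\|\cdot\|_p$ be the Schatten norm. Up to a common factor, the Discrepancy is $\|M_n\|_\infty$, the MMD with kernel $K^2$ is $\|M_n\|_2$, and the Nuclear Discrepancy is $\|M_n\|_1$ [15]. The corresponding learner queries
$$x_{n+1}\in\operatorname*{arg\,min}_{x\in\hat U_n}\ \|S_n+\Sigma_{\hat P}-\Pi_x\|_p .\tag{2}$$
A *run* is any sequence satisfying (2). All our results hold for every way of breaking ties.

For a labeling function $f$ and a distribution $Q$, let $L_Q(h,f)=\int(h-f)^2\,dQ$. The model $h_Q$ minimizes $L_Q(h,f)+\lambda\|h\|_{\mathcal H}^2$, where $\lambda>0$.

## 3 Theoretical Analysis of the MMD and Discrepancy Learners

**The MMD Learner.** We recall the standard averaging argument. Let $K(x,x)\le1$ and draw $x$ from $\hat U_n$. By (1), the operator in (2) has mean $(1-\frac1{N-n})S_n$, and its Hilbert–Schmidt variance is at most one. The best query is no worse than the average, so $\|S_{n+1}\|_2^2\le\|S_n\|_2^2+1$ and $\|M_n\|_2\le n^{-1/2}$. In particular, the MMD learner drives the Discrepancy to zero. The Discrepancy learner need not.

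**Four Shells.** Take $K(x,y)=\exp(-|x-y|^2/2)$ on $\mathbb R^{4m}$, and let $0<\alpha\le\frac12$. Divide the indices $1,\dots,4m$ into four *shells* of size $m$, on which $\tau_i$ equals $-\frac14$, $-\frac1{20}$, $\frac1{20}$ and $\frac14$ respectively. Put $b_i=\frac12+\tau_i$. Let $c_i$ be the $i$th coordinate vector multiplied by $\sqrt{\log(1/b_i)}$.

The shells with $|\tau_i|=\frac1{20}$ are called *middle*, and the other two *extreme*. The distribution $P_0$ gives $c_i$ the mass
$$p_i=\frac{\alpha}{2m}\ \text{ in a middle shell},\qquad p_i=\frac{1-\alpha}{2m}\ \text{ in an extreme shell}.$$
A point within distance $\delta$ of $c_i$ has *type* $i$. A pool or distribution is *$\delta$-close* to $P_0$ if all its points have a type and the masses $\hat p_i$ of the types satisfy $\sum_i|\hat p_i-p_i|\le\delta$.

**Theorem 1 (Inconsistency of the Discrepancy learner).** *There is an absolute constant $C$ such that, for all $0<\alpha\le\frac12$ and $m\ge C$, some $\delta>0$ has the following property. Consider any run of the Discrepancy learner on a pool of size $N>24m/\alpha$ that is $\delta$-close to $P_0$. For all $C<n\le\alpha N/8$, the type of $x_n$ belongs to a middle shell, and*
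$$\|M_n\|_\infty\ge\frac1{20\sqrt m}.$$

The extreme shells carry mass $1-\alpha$ and receive at most $C$ queries. Some cap on $n$ is unavoidable, since the middle shells eventually run out of points. The theorem applies almost surely to all large i.i.d. pools from any distribution that is $\delta/2$-close to $P_0$. These include distributions with smooth densities, so the failure does not depend on repeated points or exact symmetry.

The cause is the kink of the spectral norm where the largest and smallest eigenvalues have equal magnitude. The learner moves to this kink and uses the two middle shells to stay there. A query from an extreme shell would improve one end of the spectrum and worsen the other, so it is rejected.

**Corollary 1 (Loss).** *Let $m\ge C$ be even, and let $f$ be $+1$ on half of each shell and $-1$ on the other half. Draw the pool i.i.d. from $P_0$. Almost surely, for all large $N$, all $1\le n\le\alpha N/8$ and all $\lambda>0$, the Discrepancy learner has*
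$$L_{P_0}(h_{\hat Q_n},f)\ge(1-\alpha)(1-C/m).$$

The zero function has loss one, so the queries can be almost worthless. Yet the labels are interpolated by some $\tilde f\in\mathcal H$, and training on $P_0$ itself gives loss at most $\lambda\|\tilde f\|_{\mathcal H}^2$.

## 4 The Nuclear Discrepancy Learner

The trace norm has a kink whenever an eigenvalue is zero, and the eigenvalues of a kernel covariance accumulate at zero. One might therefore expect this learner to get trapped more easily still. With a universal kernel it never does.

**Theorem 2 (Consistency of the Nuclear Discrepancy learner).** *Let $K$ be universal, and suppose that $\mathcal X$ is compact or that $K(x,x)=1$ for all $x$. For every tight family of pools there is a sequence $\varepsilon_n\to0$ such that every run of the Nuclear Discrepancy learner, on every pool in the family, satisfies*
$$\|M_n\|_1\le\varepsilon_n\qquad(1\le n\le N).$$

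On a compact domain the family of all pools is tight. The number of labels needed for a given accuracy is then bounded independently of the pool and its size.

**Corollary 2 (Consistency of the model).** *Let $K$ be as in Theorem 2. Let the pool consist of the first $N$ terms of an i.i.d. sequence from any distribution $P$ on $\mathcal X$, and let the budget $n=n(N)\le N$ tend to infinity. Almost surely, the Nuclear Discrepancy learner has $\hat Q_n\to P$ weakly. Moreover, $h_{\hat Q_n}\to h_P$ in $\mathcal H$ for every fixed $\lambda>0$ and every bounded measurable $f$ that is continuous $P$-almost everywhere.*

This covers both the realizable and the agnostic setting.

**Why the Kinks Are Harmless.** We rescale long runs and pass to a path of signed measures $\mu_t$ that records the sampling deficit. This is the fluid limit method of queueing theory [5]. Two facts then complement each other.

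1. On the support of $\mu_t$, universality makes $\phi_x$ orthogonal to the null space of $\Sigma_{\mu_t}$. Queries there are ranked as if the norm were smooth.
2. Off the support, we have no control over individual queries. But a Lipschitz function has zero derivative almost everywhere on its zero set. So at almost every time this region is being sampled at exactly the right rate.

The situation resembles that of coordinate descent, which tolerates nonsmooth terms that are separable [14]. The trace norm is not separable in $\mu$, and universality takes over that role.

**Finite Supports.** The same argument gives a rate that is faster than the $n^{-1/2}$ of independent sampling.

**Theorem 3 (Fast rate).** *Let $\mathcal X$ be finite with a nonsingular kernel matrix, and let $p>0$. There is a constant $C(K,p)$ such that, on every pool giving mass at least $p$ to each point of $\mathcal X$, every run of the Nuclear Discrepancy learner satisfies $\|M_n\|_1\le C(K,p)/n$ for $1\le n\le N$.*

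If $\mathcal X$ has at least two points, the order is optimal, because each query changes $S_n$ by an amount bounded away from zero. Theorem 3 applies to large pools from $P_0$. On those pools, minimizing the loosest bound makes all three bounds $O(1/n)$, while minimizing the tightest keeps all three above a positive constant.

**Limits of the Guarantee.** Universality cannot be dropped from Theorem 2, and the theorem admits no rate in its stated generality.

**Theorem 4 (Limits).**

*(a) For the linear kernel there are five points in $\mathbb R^2$ such that, on the pool with $N/5$ copies of each, the Nuclear Discrepancy learner has $\|M_n\|_1=\frac25$ for all $1\le n\le N/5$.*

*(b) For every sequence $\varepsilon_n\to0$ in $(0,\frac25]$ there is a universal kernel on a compact subset of $\mathbb R$ with the following property. For each $n$ there is a pool, supported on five points, on which this learner has $\|M_n\|_1\ge\varepsilon_n$.*

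## 5 Discussion

Our results separate the Discrepancy learner from the other two. They do not rank the Nuclear Discrepancy against the MMD. The dimension in Theorem 1 is fixed but large, and we do not claim that this mechanism is the one at work in the 50-query experiments of [15]. That could be tested by tracking both ends of the spectrum of $M_n$.

Theorems 2 and 3 are proved by compactness and give no explicit constants. Theorem 4 rules out a rate common to all universal kernels, but the rate for the Gaussian kernel remains open. So does the consistency of the Discrepancy learner with the Gaussian kernel in low dimension.

## 6 Conclusion

For a sequential learner, it matters where the objective fails to be differentiable. The kinks of the Discrepancy can hold the learner away from most of the data. For universal kernels, the kinks of the Nuclear Discrepancy affect only regions that are already sampled correctly. The loosest of the three bounds therefore yields a consistent learner, and the tightest does not.

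## References

[1] F. Bach, S. Lacoste-Julien and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

[2] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26, 1970.

[3] A. Castellanos, A. Korba, P. Mozharovskyi and H. Janati. Kernel trace distance: quantum statistical metric between measures through RKHS density operators. arXiv:2507.06055, 2025.

[4] Y. Chen, M. Welling and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

[5] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5, 1995.

[6] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

[7] M. J. Donahue, L. Gurvits, C. Darken and E. Sontag. Rates of convex approximation in non-Hilbert spaces. *Constr. Approx.* 13, 1997.

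[8] M. Ganichev and N. J. Kalton. Convergence of the dual greedy algorithm in Banach spaces. *New York J. Math.* 15, 2009.

[9] T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.

[10] Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.

[11] L. Pronzato. Performance analysis of greedy algorithms for minimising a Maximum Mean Discrepancy. arXiv:2101.07564, 2021.

[12] S. N. Ravi, M. D. Collins and V. Singh. A deterministic nonsmooth Frank Wolfe algorithm with coreset guarantees. arXiv:1708.06714, 2017.

[13] B. K. Sriperumbudur, K. Fukumizu and G. R. G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. *JMLR* 12, 2011.

[14] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.* 109, 2001.

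[15] T. J. Viering, J. H. Krijthe and M. Loog. Nuclear Discrepancy for active learning. arXiv:1706.02645, 2017.

[16] T. J. Viering, J. H. Krijthe and M. Loog. Nuclear discrepancy for single-shot batch active learning. *Machine Learning* 108, 2019.

# Supplementary Material

## A Background Theory

In this section $K$ is universal. Rescaling $K$ does not change the runs, so we assume $K(x,x)\le1$. We set $\operatorname{sgn}(0)=0$.

### A.1 The Gain of a Query

Define the *gain*
$$G(A,x)=\|A\|_1-\|A-\Pi_x\|_1\in[-1,1].$$
The Nuclear Discrepancy learner maximizes $G(S_n+\Sigma_{\hat P},x)$ over $x\in\hat U_n$.

**Lemma 1.** *If $x\in\operatorname{supp}|\mu|$, then $\phi_x\perp\ker\Sigma_\mu$. In particular, $\Sigma_\mu=0$ implies $\mu=0$.*

*Proof.* If $\Sigma_\mu g=0$, then $\int hg\,d\mu=0$ for all $h\in\mathcal H$. By universality the measure $g\,d\mu$ is zero. Since $g$ is continuous, $\langle g,\phi_x\rangle=g(x)=0$ on $\operatorname{supp}|\mu|$. The last claim follows because universality gives $\phi_x\ne0$ for every $x$. ∎

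**Lemma 2.** *Let $A_k$ be self-adjoint and trace class, and let $L_k\to\infty$. Suppose that the operators $A_k/L_k$ are uniformly bounded and converge strongly to $\Sigma_\mu$. If $x_k\to x\in\operatorname{supp}|\mu|$, then*
$$G(A_k,x_k)\to\langle\phi_x,\operatorname{sgn}(\Sigma_\mu)\phi_x\rangle .$$

*Proof.* For a self-adjoint contraction $J$ we have $\operatorname{tr}(JA)\le\|A\|_1$, with equality at $J=\operatorname{sgn}(A)$. Hence
$$\langle\phi_{x_k},\operatorname{sgn}(A_k-\Pi_{x_k})\phi_{x_k}\rangle\le G(A_k,x_k)\le\langle\phi_{x_k},\operatorname{sgn}(A_k)\phi_{x_k}\rangle .$$
Let $T_k$ be either $A_k/L_k$ or $(A_k-\Pi_{x_k})/L_k$. Each power of $T_k$ converges strongly to the same power of $\Sigma_\mu$, and $\phi_{x_k}\to\phi_x$ in norm.

The spectral measures of $T_k$ at $\phi_{x_k}$ are supported in a common compact interval, and their moments converge. So they converge weakly to the spectral measure of $\Sigma_\mu$ at $\phi_x$. By Lemma 1 this limit has no atom at zero. Thus the integrals of $\operatorname{sgn}$ converge, and both bounds have the stated limit. ∎

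### A.2 Fluid Limits

Consider runs of the Nuclear Discrepancy learner on pools $\hat P_k$ of sizes $N_k$. A superscript $k$ refers to the $k$th run. We observe it from time $a_k$ to time $a_k+L_k\le N_k$, where $L_k\to\infty$. We assume one of the following.

- **(I)** The pools are tight and $a_k=0$.
- **(II)** The space $\mathcal X$ is finite, every pool gives each point mass at least $p>0$, and $\nu^k_{a_k}/L_k$ is bounded.

Let $\bar{\mathcal X}=\mathcal X\cup\{\infty\}$ be the one-point compactification, with $\infty$ isolated if $\mathcal X$ is compact. Pass to a subsequence along which $\hat P_k$ converges weakly to a distribution $P$ on $\mathcal X$ and
$$\frac{\nu^k_{a_k}}{L_k}\to\mu_0,\qquad \frac{N_k-a_k}{L_k}\to R\in[1,\infty],\qquad \frac1{L_k}\sum_{i=0}^{L_k-1}\delta_{(i/L_k,\ x^k_{a_k+i+1})}\to\pi .$$
The last limit is weak on $[0,1]\times\bar{\mathcal X}$. Its first marginal is Lebesgue measure, so $\pi=dt\,q_t(dx)$ for distributions $q_t$ on $\bar{\mathcal X}$.

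Let $\mu_t$ be the restriction to $\mathcal X$ of
$$\bar\mu_t=\mu_0+tP-\int_0^tq_s\,ds.$$
Since $\bar\mu_t$ has total mass zero, the mass of queries lost to infinity is
$$\ell(t)=\int_0^tq_s(\{\infty\})\,ds=\mu_t(\mathcal X).$$
This function is nondecreasing, and it vanishes if $\mathcal X$ is compact.

Let $n_k$ be times in the observed range with $(n_k-a_k)/L_k\to t$. Then $\nu^k_{n_k}/L_k\to\bar\mu_t$ weakly on $\bar{\mathcal X}$, with bounded total variation. This has three consequences.

**(F1)** *$S^k_{n_k}/L_k\to\Sigma_{\mu_t}$ strongly.* For $g\in\mathcal H$, the map $x\mapsto\Pi_xg=g(x)\phi_x$ extends norm-continuously by zero at $\infty$. Its integrals therefore converge in norm.

**(F2)** *If $\ell(t)=0$, the convergence holds in trace norm.* In case (II) this is immediate. In case (I), no mass escapes, so the rescaled pool and query measures are tight on $\mathcal X$. The map $x\mapsto\Pi_x$ is bounded and continuous in trace norm.

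**(F3)** *For $t<1$, the measure $U_t=P+\mu_t/(R-t)$ is nonnegative, and every $y\in\operatorname{supp}U_t$ is a limit of points $y_k\in\hat U^k_{n_k}$.* Indeed, by (1), $U_t$ is the restriction to $\mathcal X$ of the weak limit of $\hat U^k_{n_k}$. Here $1/\infty=0$.

Write
$$Z_t=\operatorname{supp}|\mu_t|,\qquad F(t)=\|\Sigma_{\mu_t}\|_1,\qquad j_t(x)=\langle\phi_x,\operatorname{sgn}(\Sigma_{\mu_t})\phi_x\rangle .$$
Then $F$ is Lipschitz, $|j_t|\le1$ and $\int j_t\,d\mu_t=F(t)$.

Suppose that $t<1$ and $\mu_t\ne0$. We claim that $P(Z_t)>0$. In case (II) this is clear. In case (I), the positive part of $\mu_t$ is nonzero because $\mu_t(\mathcal X)\ge0$, and it is bounded by $tP$. It follows that $U_t(Z_t)=P(Z_t)+\ell(t)/(R-t)>0$. We may therefore define
$$j_t^*=\sup\{j_t(y):y\in Z_t\cap\operatorname{supp}U_t\},$$
the set being nonempty.

**Lemma 3 (Drift).** *For almost every $t$ with $\mu_t\ne0$,*
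$$F'(t)\le j_t^*\ell'(t)-\int_{Z_t}(j_t^*-j_t)\,dU_t-\frac{F(t)-j_t^*\ell(t)}{R-t}.\tag{3}$$
*The integral in (3) is nonnegative.*

*Proof.* The last statement follows from the definition of $j_t^*$. We prove (3) in three steps.

*Step 1: for almost every $t$, the measures $q_t$ and $P$ agree on $\mathcal X\setminus Z_t$.* Fix a countable base of open subsets $V$ of $\mathcal X$. For each $V$, fix a countable uniformly dense set of functions $\psi\in C_c(V)$.

The function $t\mapsto\int\psi\,d\mu_t$ is Lipschitz, with derivative $\int\psi\,d(P-q_t)$ almost everywhere. This derivative vanishes almost everywhere on the zero set of the function. So, outside one null set of times, all our test functions satisfy
$$\int\psi\,d\mu_t=0\quad\Longrightarrow\quad\int\psi\,d(P-q_t)=0.$$
At such times $q_t=P$ on every basic set disjoint from $Z_t$. These sets cover $\mathcal X\setminus Z_t$.

*Step 2: for almost every $t$ with $\mu_t\ne0$, we have $j_t\ge j_t^*$ at $q_t$-almost every point of $Z_t$.* It suffices to consider $(t,x)\in\operatorname{supp}\pi$ with $t<1$ and $x\in Z_t$. By weak convergence there are times $n_k$ with $(n_k-a_k)/L_k\to t$ and $x^k_{n_k+1}\to x$.

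Let $y\in Z_t\cap\operatorname{supp}U_t$, and take unlabeled points $y_k\to y$ from (F3). With $A_k=S^k_{n_k}+\Sigma_{\hat P_k}$, the selection rule gives
$$G(A_k,x^k_{n_k+1})\ge G(A_k,y_k).$$
By (F1) and Lemma 2, $j_t(x)\ge j_t(y)$.

*Step 3: differentiation.* The path $\Sigma_{\mu_t}$ is an indefinite Bochner integral in the separable space of trace class operators. At almost every $t$ it has derivative $\int_{\mathcal X}\Pi_x\,d(P-q_t)$, and $F$ is differentiable as well. The function
$$s\mapsto F(s)-\operatorname{tr}\big(\operatorname{sgn}(\Sigma_{\mu_t})\Sigma_{\mu_s}\big)$$
is nonnegative and vanishes at $s=t$. Hence $F'(t)=\int_{\mathcal X}j_t\,d(P-q_t)$.

By Step 1 we may restrict this integral to $Z_t$, and $q_t(Z_t)=P(Z_t)-\ell'(t)$. Step 2 then gives
$$F'(t)\le\int_{Z_t}j_t\,dP-j_t^*q_t(Z_t)=j_t^*\ell'(t)-\int_{Z_t}(j_t^*-j_t)\,dP.$$
Substitute $P=U_t-\mu_t/(R-t)$ and use $\int(j_t^*-j_t)\,d\mu_t=j_t^*\ell(t)-F(t)$. ∎

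## B Proofs

### B.1 Proof of Theorem 1

In this proof $\|\cdot\|$ is the spectral norm and $|\cdot|$ is the Euclidean or Hilbert norm. All times are at most $\alpha N/8$, and all constants in $O(\cdot)$ are absolute. We take $\delta\le\alpha/(6m)$ and impose one more condition on $\delta$ below.

**Coordinates.** We have $K(c_i,0)=\sqrt{b_i}$, and $K(c_i,c_j)=\sqrt{b_ib_j}$ for $i\ne j$. So there are orthonormal vectors $e_0=\phi_0,e_1,\dots,e_{4m}$ in $\mathcal H$ with
$$\phi_{c_i}=\sqrt{b_i}\,e_0+\sqrt{1-b_i}\,e_i.$$
For $z\in\mathbb R^{4m}$, the operator $\Sigma_z=\sum_iz_i\Pi_{c_i}$ acts on their span as
$$\begin{pmatrix}s&w^T\\ w&D\end{pmatrix},\qquad s=\sum_ib_iz_i,\quad w_i=\sqrt{b_i(1-b_i)}\,z_i,\quad D=\operatorname{diag}\big((1-b_i)z_i\big).\tag{4}$$

Let $k_i(n)$ count the queries of type $i$ up to time $n$, and put $z_i(n)=np_i-k_i(n)$. Since $\|\Pi_x-\Pi_y\|=\sqrt{1-K(x,y)^2}\le|x-y|$, we have
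$$\|\Sigma_{\hat P}-\Sigma_{P_0}\|\le2\delta,\qquad \|S_n-\Sigma_{z(n)}\|\le3n\delta.\tag{5}$$

**Averaging within a shell lowers the norm.** Suppose that $i$ and $j$ lie in one shell and $z_i\ne z_j$. Let $\bar z$ replace both entries by their mean. We show that $\|\Sigma_{\bar z}\|<\theta:=\|\Sigma_z\|$.

Since $|\Sigma_ze_l|=\sqrt{1-b_l}\,|z_l|\le\theta$, we have $|D_{ll}|<\theta$ for every $l$. The same strict bound then holds for $\bar z$. The Schur complements of the two positive semidefinite matrices $\theta I\mp\Sigma_z$ are
$$\theta\mp s-\sum_l\frac{b_l(1-b_l)z_l^2}{\theta\mp(1-b_l)z_l}\ge0.$$
Averaging preserves $s$. The summands for $i$ and $j$ are given by the same strictly convex function. Both complements therefore become strictly positive, which proves the claim.

By compactness and homogeneity there is $\gamma_m>0$ such that
$$\|\Sigma_z\|-\|\Sigma_{\bar z}\|\ge\gamma_mn\quad\text{whenever }\sum_l|z_l|\le2n\text{ and }|z_i-z_j|\ge n/m.\tag{6}$$
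We require $7\delta<\gamma_m$.

**The shells stay balanced.** We prove by induction that counts within a shell differ by at most $2+n/m$ at time $n$. This bound implies
$$k_i(n)\le2+\frac{2n}m<\frac{\alpha N}{3m}\le N\hat p_i,$$
so it also guarantees an unlabeled point of every type.

Suppose that the bound first fails at time $n$. Then $x_n$ has some type $i$, and $\Gamma=k_i(n)-k_j(n)>2+n/m$ for some $j$ in the same shell. Take an unlabeled point $y$ of type $j$, and put
$$\psi(t)=\|S_n+t(\Pi_{x_n}-\Pi_y)\|.$$
With $z=z(n)$, inequalities (5) and (6) and $\Gamma\le n$ give
$$\psi(\Gamma/2)\le\|\Sigma_{\bar z}\|+4n\delta<\|\Sigma_z\|-3n\delta\le\psi(0).$$
As $\psi$ is convex and $\Gamma/2>1$, we get $\psi(1)<\psi(0)$. So $y$ was a strictly better query than $x_n$, a contradiction.

**The state is nearly of rank two.** Call a time $n\ge1$ *regular* if at most $m$ of the first $n$ queries lie in the extreme shells. Fix a regular $n$ and use (4) with $z=z(n)$.

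If $n\le m$, then $np_i\le\frac12$, so $z_i^2\ge k_i(n)/4$ and $|z|\ge\sqrt n/2$. If $n\ge m$, we use that at least $m$ extreme types are unqueried. Each has $z_i\ge n/(4m)$, so $|z|\ge n/(4\sqrt m)$. In both cases
$$|w|\ge\tfrac25|z|\ge\tfrac1{10}\max\big(\sqrt n,\ n/\sqrt m\big).\tag{7}$$

Put $\kappa=n^{-1/2}+m^{-1/2}$. Balance within the shells gives
$$\max_i|z_i|\le2+n/m+|z|/\sqrt m=O(\kappa)|w|.$$
Let $T$ be the operator (4) with $D$ replaced by zero. For a candidate $x$ of type $i$, put $B=\Sigma_{\hat P}-\Pi_x$, so that $\|B\|\le1$. By (5) and (7),
$$\|S_n-T\|+\|S_n+B-T\|=O(\kappa)|w|.\tag{8}$$

**The effect of one query.** Let $\lambda_+$ denote the top of the spectrum and $\lambda_-$ the negative of its bottom. Put $\Delta_n=\lambda_+(S_n)-\lambda_-(S_n)$, and suppose that $\kappa$ is small. The operator $T$ has one positive and one negative eigenvalue, and they sum to $s$. So (8) gives $\Delta_n=s+O(\kappa)|w|$.

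Suppose that $\Delta_n\ge-2$. The positive eigenvalue of $T$ and its unit eigenvector are
$$\xi=\frac s2+\sqrt{\frac{s^2}4+|w|^2}\ge(1-O(\kappa))|w|,\qquad u=\frac{\xi e_0+\sum_lw_le_l}{\sqrt{\xi^2+|w|^2}}.$$
Thus $\beta_+:=\langle u,e_0\rangle^2\ge\frac12-O(\kappa)$, and $\langle u,e_l\rangle=O(\kappa)$ for $l\ge1$. Since $\sum_lp_lb_l=\frac12$,
$$\langle u,Bu\rangle=\beta_+(\tfrac12-b_i)+O(\kappa)=-\beta_+\tau_i+O(\kappa).$$

The rest of the spectrum of $T$ is nonpositive. By the Davis–Kahan theorem [6], the eigenvector of a simple eigenvalue moves, up to sign, by at most a constant times the norm of the perturbation divided by the spectral gap. By (8), the top eigenvectors $u'$ of $S_n$ and $u''$ of $S_n+B$ are therefore within $O(\kappa)$ of $u$. The change in the top eigenvalue lies between $\langle u',Bu'\rangle$ and $\langle u'',Bu''\rangle$. Hence
$$\lambda_+(S_n+B)=\lambda_+(S_n)-\beta_+\tau_i+O(\kappa).$$

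If $\Delta_n\le2$, the same argument applied to $-S_n$ gives
$$\lambda_-(S_n+B)=\lambda_-(S_n)+\beta_-\tau_i+O(\kappa),\qquad\beta_-\ge\tfrac12-O(\kappa).$$
If $|\Delta_n|\le2$, then $s=O(\kappa)|w|$, and so $\beta_\pm=\frac12+O(\kappa)$.

Consequently there is an absolute integer $n_0$ such that the following hold at regular times when $n,m\ge n_0$.

- **(a)** If $|\Delta_n|>2$, then $\|S_{n+1}\|\le\|S_n\|-\frac1{10}$. Indeed, a query with $\tau_i=\frac14\operatorname{sgn}\Delta_n$ lowers the larger of $\lambda_\pm$ by at least $\frac18-O(\kappa)$, and it raises the smaller by at most one.
- **(b)** If $|\Delta_n|\le2$, a query of type $i$ changes $\lambda_\pm$ by $\mp\tau_i/2$, with error at most $\frac1{240}$.

**The trap.** In case (b), the objective of a candidate of type $i$ is within $\frac1{240}$ of
$$\tfrac12\big(\lambda_+(S_n)+\lambda_-(S_n)\big)+\tfrac12|\Delta_n-\tau_i|.$$
Both middle shells are available. So the value $\tau$ of the chosen query satisfies
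$$|\Delta_n-\tau|\le\max\big(\tfrac1{20},\,|\Delta_n|-\tfrac1{20}\big)+\tfrac1{60}.\tag{9}$$
Since $|\Delta_{n+1}|\le|\Delta_n-\tau|+\frac1{120}$, we obtain
$$|\Delta_{n+1}|\le\max\big(\tfrac3{40},\,|\Delta_n|-\tfrac1{40}\big).\tag{10}$$

Set $C=11n_0+80$ and let $m\ge C$. All times up to $C$ are regular. Since $\|S_{n_0}\|\le n_0$, case (a) cannot hold at every time in $[n_0,11n_0]$. Once $|\Delta_n|\le2$, inequality (10) keeps it so, and it gives $|\Delta_C|\le\frac3{40}$.

Now let $n\ge C$ be regular with $|\Delta_n|\le\frac3{40}$. By (9),
$$|\tau|\le\tfrac3{40}+\tfrac1{20}+\tfrac1{60}<\tfrac14,$$
so the next query lies in a middle shell. Then $n+1$ is regular, and $|\Delta_{n+1}|\le\frac3{40}$ by (10). Induction proves the first claim. Finally, (5) and (7) give
$$\|M_n\|\ge\frac{|w|}n-3\delta\ge\frac1{10\sqrt m}-\frac1{4m}\ge\frac1{20\sqrt m}.\qquad∎$$

### B.2 Proof of Corollary 1

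Almost surely all large pools are $\delta$-close to $P_0$, so Theorem 1 applies. The trained model $h$ is a linear combination of the queried features. Hence $h(c_i)=\sqrt{b_i}\,h(0)$ at every unqueried $c_i$.

Within each extreme shell, pair the points so that each pair has opposite labels. Of the resulting $m$ pairs, at least $m-C$ contain no query. On such a pair $h$ takes a common value $v$, and $(v-1)^2+(v+1)^2\ge2$. Each such pair therefore contributes at least $(1-\alpha)/m$ to the loss. ∎

### B.3 Proof of Theorem 2

If the theorem fails, there are runs, times $L_k\to\infty$ and a constant $c>0$ with $\|S^k_{L_k}\|_1\ge cL_k$. Take a fluid limit in case (I), so that $F(0)=\ell(0)=0$. At almost every $t$ with $\mu_t=0$ we have $F'(t)=0$, because $F$ vanishes there.

**Compact domain.** Here $\ell=0$, so (3) gives $F'\le0$ almost everywhere. Thus $F(1)=0$. By (F2), $\|S^k_{L_k}\|_1/L_k\to0$, a contradiction.

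**Unit diagonal.** Here $F(t)\ge\operatorname{tr}\Sigma_{\mu_t}=\ell(t)$. Since $j_t^*\le1$, inequality (3) gives $F'\le\ell'$ almost everywhere. Hence $F=\ell$. A self-adjoint operator whose trace norm equals its trace is positive semidefinite, so $\Sigma_{\mu_t}\succeq0$ for all $t$. Lemma 1 now gives $j_t=1$ on $Z_t$.

Let $t_0$ be the last time with $\ell(t_0)=0$. By (F2),
$$\|S^k_{\lfloor t_0L_k\rfloor}\|_1/L_k\to F(t_0)=0.$$
For $t_0<t<1$ we have $\mu_t\ne0$, so $Z_t\cap\operatorname{supp}U_t$ is nonempty. By (F1), (F3) and Lemma 2, at time $\lfloor tL_k\rfloor$ there are unlabeled points whose gains tend to one. The gain $G_k(t)$ of the query actually chosen at that time therefore also tends to one.

A query with gain $G$ increases $\|S_n\|_1$ by at most $1-G$. By bounded convergence,
$$\frac{\|S^k_{L_k}\|_1}{L_k}\le\frac{\|S^k_{\lfloor t_0L_k\rfloor}\|_1+2}{L_k}+\int_{t_0}^1\big(1-G_k(t)\big)\,dt\longrightarrow0.$$
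This is again a contradiction. ∎

### B.4 Proof of Corollary 2

Almost surely the pools converge weakly to $P$, and so they form a tight family. By Theorem 2, $\Sigma_{\hat Q_n}\to\Sigma_P$ in trace norm.

Let $Q$ be the restriction to $\mathcal X$ of a weak limit point of $\hat Q_n$ on $\bar{\mathcal X}$. The argument for (F1) gives $\Sigma_Q=\Sigma_P$, and Lemma 1 gives $Q=P$. No mass is lost, so $\hat Q_n\to P$ weakly on $\mathcal X$.

The model is
$$h_{\hat Q_n}=(\Sigma_{\hat Q_n}+\lambda I)^{-1}\int f(x)\phi_x\,d\hat Q_n(x).$$
The inverse converges in operator norm. The integrand is bounded and continuous $P$-almost everywhere, so the integral converges in $\mathcal H$ by the Skorokhod representation and bounded convergence. The limit is $h_P$. ∎

### B.5 Proof of Theorem 3

The kernel is universal on $\mathcal X$. Suppose that there are runs for which $W_k=\max_n\|S^k_n\|_1\to\infty$, with the maximum attained at time $n_k$. Put $L_k=\lfloor W_k/4\rfloor$ and $a_k=n_k-L_k$. Each query changes $\|S_n\|_1$ by at most two, so $a_k\ge0$.

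By Lemma 1, $\mu\mapsto\|\Sigma_\mu\|_1$ is a norm on the finite-dimensional space of measures on $\mathcal X$. So $\nu^k_{a_k}/L_k$ is bounded, and we may take a fluid limit in case (II). It has $\ell=0$. By (F2),
$$2\le F(t)\le4=F(1)\qquad(0\le t\le1).$$

We show that $F'<0$ almost everywhere. If $R<\infty$, the term $F(t)/(R-t)$ in (3) is strictly positive. If $R=\infty$, then $U_t=P$ charges every point. The function $j_t$ is not constant on $Z_t$, because $\int j_t\,d\mu_t=F(t)>0$ while $\mu_t(Z_t)=0$. So the integral in (3) is strictly positive.

In both cases $F(1)<F(0)\le4$, a contradiction. ∎

### B.6 Proof of Theorem 4

**(a)** For $0<a\le1$, let $v_0=(1,0)$, and let $v_1,\dots,v_4$ be the four points
$$\big(\sqrt{1\pm a},\ \pm\sqrt{a/2}\big).$$
With equal multiplicities, $\Sigma_{\hat P}=\operatorname{diag}(1,2a/5)$. If the first $n-1$ queries equal $v_0$, then
$$S_{n-1}+\Sigma_{\hat P}=\operatorname{diag}(1,2an/5).$$
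The objective of $v_0$ is $2an/5$. The trace norm is at least the sum of the absolute diagonal entries, so every other point has objective at least $a+2an/5-a/2$. Thus $v_0$ wins by a margin of at least $a/2$ for as long as a copy remains, and $\|M_n\|_1=2a/5$. Take $a=1$.

**(b)** Let $\mathcal X$ consist of $0$ and the points $y_{n,i}=1/(5n+i)$, for $n\ge1$ and $0\le i\le4$. Let $v^n_i$ be the points of part (a) with $a=5\varepsilon_n/2$. Using orthonormal vectors $e_0,e_n,e_{n,i}$, define the kernel by the features
$$\phi_0=e_0,\qquad \phi_{y_{n,i}}=(v^n_i)_1\,e_0+(v^n_i)_2\,e_n+\delta_ne_{n,i}.$$

The $n$th pool has $n$ copies of each of $y_{n,0},\dots,y_{n,4}$. Choose $0<\delta_n\le1/n$ so small that the strict comparisons of part (a) persist for the first $n$ queries. These queries all equal $y_{n,0}$, so
$$\|M_n\|_1\ge\langle e_n,M_ne_n\rangle=\varepsilon_n.$$

The kernel is continuous, since $\phi_{y_{n,i}}\to e_0$. Suppose that a finite signed measure $\mu$ annihilates $\mathcal H$, that is, $\int\phi_x\,d\mu=0$. The coordinates $e_{n,i}$ show that $\mu(\{y_{n,i}\})=0$. The coordinate $e_0$ then shows that $\mu(\{0\})=0$. By the Hahn–Banach and Riesz theorems, the kernel is universal. ∎
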